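\documentclass[10pt,a4paper,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\Ha}{\mathcal H}
\newcommand{\CC}{\mathcal C}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\nB}{\nabla^B}

\title{Optimal control of stochastic Volterra integral equations with completely monotone kernels, additive noise and distributional costs}
\author{Claude}
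\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the optimal control of stochastic Volterra integral equations (SVIEs) in $\R^n$ with additive noise, a bounded Borel drift and a compact control set. The kernel is completely monotone and lies between constant multiples of $t^{H-1/2}$ and $t^{-\eta}$, where $0<H\le 1/2$ and $\eta<1/2$. Bolli and de Feo solved scalar linear problems of this type with a Lipschitz terminal cost and a running cost independent of the state. We show that both costs may be distributions in the state variable, of any H\"older--Besov regularity $-\theta$ with $\theta<1/(2H)$. In this range the Hamilton--Jacobi--Bellman (HJB) equation has a unique mild solution with a continuous gradient in the control directions. This solution is the value function, and it yields an optimal feedback in the weak sense. If the minimizing drift is Lipschitz in the gradient variable, and also H\"older in the state when $H=1/2$, the closed loop equation has a pathwise unique strong solution in the same range of $\theta$. For the Riemann--Liouville kernel the range is sharp: at $\theta=1/(2H)$ the values of the mollified problems can be unbounded below.
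\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Model problem}

Let $K$ be a completely monotone kernel and $W$ an $n$-dimensional Brownian motion. Given an initial time $t$ and an initial curve $x$, the state follows the SVIE
\begin{equation}\label{svie}
y_s=x(s)+\int_t^sK(s-r)\,b(r,y_r,u_r)\dd r+\int_t^sK(s-r)\dd W_r,\qquad t<s\le T.
\end{equation}
The control $u$ is chosen to minimize
\begin{equation}\label{cost}
J(t,x;u)=\E\Big[\int_t^T\big(\ell_0(s,y_s)+\ell_1(s,y_s,u_s)\big)\dd s+\phi(y_T)\Big].
\end{equation}
The functions $b$ and $\ell_1$ are bounded, while $\ell_0(s,\cdot)$ and $\phi$ are distributions. For instance, $\ell_0=\delta_0$ charges the local time of the state at the origin, and $\phi=-\delta_0$ rewards the density of $y_T$ there. We ask how singular the costs can be if dynamic programming is still to solve the problem, and how the answer depends on the roughness of $K$.

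\subsection{State of the art}

\paragraph{Optimal control of SVIEs.}
Our starting point is the paper of Bolli and de Feo \cite{BdF}. They treat scalar linear dynamics, with $\ell_0=0$ and $\ell_1=\ell_1(u)$, through a Markovian lift and a property of its transition semigroup that they call $\Gamma$-smoothing. For bounded Lipschitz $\phi$ they obtain a unique mild solution of the HJB equation and a verification theorem \cite[Theorems 6.2 and 7.8]{BdF}. They solve the closed loop equation when $\phi$ has a Lipschitz derivative and the Hamiltonian has a Lipschitz minimizer \cite[Theorem 8.4]{BdF}.

Fontana \cite{Fon} has since treated general kernels, multiplicative noise and measurable costs of polynomial growth by backward SDEs. He works in the weak formulation, and expresses the optimal control through the martingale integrand of the backward equation rather than through the gradient of a value function. Viscosity solutions for regular kernels are studied in \cite{PT}. For uncontrolled equations with singular kernels, Kolmogorov equations with smooth data are solved in \cite{GP}, and integration by parts formulae for non-smooth payoffs are proved in \cite{Pan}.

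\paragraph{State dependent and singular costs.}
The partial smoothing method is extended to state dependent running costs in \cite{GM,BF}. There the noise must reproduce exactly the effect of a control impulse on the whole future output, which is impossible for the rough fractional kernel (Remark \ref{rem:exact}). For finite dimensional diffusions, HJB equations and backward SDEs with distributional coefficients are studied in \cite{IJ,ZZZ,BPSV}. The exponent $1/(2H)$ is familiar from regularization by noise, where it is the number of derivatives gained by averaging along fractional Brownian motion \cite{CG}. We know of no earlier result on the control of rough SVIEs with distributional costs.

\subsection{Our results}

Suppose that $c\,t^{H-1/2}\le K(t)\le Ct^{-\eta}$ on $(0,T]$, with $0<H\le1/2$ and $\eta<1/2$. Suppose also that the control set is compact, that $b$ and $\ell_1$ are bounded and Borel, with mild continuity in $u$, and that $\ell_0,\phi$ have regularity $-\theta$ with $\theta<1/(2H)$. The precise conditions are in Hypothesis \ref{hyp}. We prove the following.
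\begin{itemize}
\item The HJB equation has a unique mild solution $v$. Its gradient $\nB v$ in the control directions is continuous and bounded by $C(T-t)^{-1/2-\theta H}$ (Theorem \ref{thm:hjb}).
\item The function $v$ is the value function, and every Borel minimizer of the Hamiltonian gives an optimal feedback in the weak sense (Theorem \ref{thm:ver}).
\item If the minimizing drift is Lipschitz in the gradient variable, the closed loop equation has a pathwise unique strong solution. For $H<1/2$ no regularity in the state is needed; for $H=1/2$ we assume H\"older continuity (Theorem \ref{thm:strong}).
\item For the Riemann--Liouville kernel, $\theta=1/(2H)$ cannot be allowed in either cost (Theorem \ref{thm:sharp}).
\end{itemize}
Thus the terminal regularity sufficient for a strong optimal feedback drops from $C^{1,1}$ to any order above $-1/(2H)$, and a running cost of the same regularity is admitted. These results concern the Volterra problem of \cite{BdF}. We do not treat its abstract Hilbert space class, multiplicative noise, or distributional drifts.

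Section \ref{sec:problem} sets up the problem. In Section \ref{sec:smooth} we use complete monotonicity to write the future effect of a past impulse as an average of future impulses. This gives a seminorm in which the noise reproduces an impulse up to a small error. In Section \ref{sec:hjb} we show that the Lipschitz constant of $v$ in this seminorm is controlled by $\nB v$ alone, so that the error can be absorbed. Section \ref{sec:ver} contains the verification theorem.

For $\theta>1/(2H)-1$ there is in general no Lipschitz estimate for $\nB v$ (Remark \ref{rem:nolip}), so the contraction argument of \cite{BdF} does not apply to the closed loop equation. In Section \ref{sec:feedback} we prove instead a Lipschitz estimate for the expected drift over short intervals. Section \ref{sec:sharp} proves sharpness and gives examples.

Several ingredients are borrowed. The lift is that of Viens and Zhang \cite{VZ}. The positivity behind Lemma \ref{lem:rho}(i) is used in \cite{ALP,Alf} for invariance problems. Accepting a small error in a Cameron--Martin shift is the idea of the asymptotic strong Feller property \cite{HM}; see \cite{Ham} for Volterra lifts. Removing a singular generator by subtracting the solution of a linear equation is as in \cite{IJ}, and the link between backward SDEs and mild solutions goes back to \cite{FT}. The last step in the proof of Theorem \ref{thm:strong} is L\^e's stochastic sewing argument \cite{Le}.

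\section{The stochastic optimal control problem}\label{sec:problem}

\paragraph{Notations.}
We write $\Delta_hf(x)=f(x+h)-f(x)$ and $\Delta_h^2=\Delta_h\Delta_h$. Let $G_a$ be convolution on $\R^n$ with the centered Gaussian density of covariance $a^2I$. For $\theta\ge0$, let $\CC^{-\theta}$ be the Banach space of tempered distributions with
\[
\|f\|_{-\theta}=\sup_{0<a\le1}a^\theta\|G_af\|_\infty<\infty .
\]
This is the Besov space $B^{-\theta}_{\infty,\infty}$ if $\theta>0$, and $L^\infty$ if $\theta=0$. For $a$ in a bounded interval, the semigroup property gives
\begin{equation}\label{heat}
\|\nabla^iG_af\|_\infty\le C_ia^{-\theta-i}\|f\|_{-\theta},\qquad
\|G_a(G_\delta f-f)\|_\infty\le Ca^{-\theta}(1\wedge\delta/a)\|f\|_{-\theta}.
\end{equation}
The operator $G_\delta$ does not increase $\|\cdot\|_{-\theta}$. By \eqref{heat}, $G_\delta f\to f$ in $\CC^{-\theta'}$ for every $\theta'>\theta$, uniformly on bounded subsets of $\CC^{-\theta}$.

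\begin{hypothesis}[Kernel and data]\label{hyp}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $K:(0,\infty)\to(0,\infty)$ is completely monotone. There are $H\in(0,1/2]$, $\eta\in[0,1/2)$ and $c_K>0$ such that $c_Kt^{H-1/2}\le K(t)\le c_K^{-1}t^{-\eta}$ on $(0,T]$.
\item $U$ is a compact metric space. The maps $b:[0,T]\times\R^n\times U\to\R^n$ and $\ell_1:[0,T]\times\R^n\times U\to\R$ are bounded and Borel. In the variable $u$, $b$ is continuous and $\ell_1$ is lower semicontinuous.
\item For some $\theta\in[0,1/(2H))$, we have $\phi\in\CC^{-\theta}$, and $s\mapsto\ell_0(s,\cdot)$ is bounded in $\CC^{-\theta}$ and measurable as a map into the tempered distributions.
\end{enumerate}
\end{hypothesis}

This hypothesis is in force until the end of Section \ref{sec:feedback}. Unless stated otherwise, constants $C$ depend only on $n,T,K$ and the exponents and bounds appearing in it. We set
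\[
\gamma=\tfrac12+\theta H\in[\tfrac12,1),\qquad \kappa=\min\{\tfrac14,1-\gamma\},\qquad \sigma(t)^2=\int_0^tK(r)^2\dd r .
\]
Since $K$ is non-increasing, $\sigma(t)\ge K(t)\sqrt t\ge c_Kt^H$. Hence
\begin{equation}\label{rate}
K(r)\|\nabla G_{\sigma(r)}f\|_\infty\le Cr^{-\gamma}\|f\|_{-\theta},\qquad 0<r\le T.
\end{equation}
Bernstein's theorem and the inequality $z\exp(-z)\le\exp(-z/2)$ give
\begin{equation}\label{cm}
t|f'(t)|\le f(t/2)\qquad\text{for every completely monotone }f.
\end{equation}

\paragraph{State equation.}
The space of curves is $\X=L^2([0,T],\mathrm ds+\delta_T;\R^n)$. For $t<T$ define $B_t:\R^n\to\X$ by
\[
B_tk=K(\cdot-t)\mathbf 1_{(t,T]}\,k .
\]
The map $t\mapsto B_t$ is continuous, and $\|B_t\|\le C(T-t)^{-1/2}$. We denote by $\nB f(t,x)$ the gradient of $k\mapsto f(t,x+B_tk)$ at $k=0$. Given $(t,x)$ and a driving path $\omega$, put
\begin{equation}\label{lift}
X_s=X_s^{t,x}=x+\int_t^sB_r\dd\omega_r,\qquad y_s=y_s^{t,x}=x(s)+\int_t^sK(s-r)\dd\omega_r .
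\end{equation}
Here $y_s$ is defined for almost every $s$ and for $s=T$. All our paths are H\"older of some order greater than $\eta$. For $t<s\le r\le T$, integration by parts gives
\begin{equation}\label{ibp}
\int_t^sK(r-q)\dd\omega_q=K(r-t)(\omega_s-\omega_t)-\int_0^{s-t}K'(r-s+a)(\omega_s-\omega_{s-a})\dd a,
\end{equation}
and the last integral converges by \eqref{cm}. So $X$ and $y$ are Borel non-anticipative functionals of $\omega$. Restarting \eqref{lift} from $(s,X_s)$ reproduces $X$ and $y$ after time $s$.

An \emph{admissible system} consists of a filtered probability space, a Brownian motion $W$, a progressive $U$-valued process $u$ and a continuous adapted process $\omega$ such that
\[
\mathrm d\omega_s=b(s,y_s,u_s)\dd s+\mathrm dW_s,\qquad\omega_t=0 .
\]
With \eqref{lift}, this is equation \eqref{svie}.

When no system is specified, $\omega$ is a Brownian motion under $\PP$, with its augmented filtration, and $P_{t,s}f(x)=\E f(X_s^{t,x})$. A \emph{drift} is a progressive process $\beta$ with $|\beta|\le\|b\|_\infty$. We write $\PP^\beta$ for the Girsanov measure under which $W^\beta=\omega-\int\beta\dd r$ is a Brownian motion.

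\paragraph{Cost functional.}
The expected singular cost in the absence of drift is
\[
v_0(t,x)=\big(G_{\sigma(T-t)}\phi\big)(x(T))+\int_t^T\big(G_{\sigma(r-t)}\ell_0(r,\cdot)\big)(x(r))\dd r .
\]
We call the costs \emph{smooth} if $\phi$ and $\ell_0(s,\cdot)$ belong to $C_b^\infty$, with bounds uniform in $s$.

\begin{lemma}[The cost without drift]\label{lem:v0}
The functions $v_0$ and $\nB v_0$ are continuous on $[0,T)\times\X$. With $D_0=\|\phi\|_{-\theta}+\sup_s\|\ell_0(s,\cdot)\|_{-\theta}$ and $C$ independent of the costs,
\begin{equation}\label{v0}
|v_0(t,x)|\le CD_0(T-t)^{-\theta H},\qquad|\nB v_0(t,x)|\le CD_0(T-t)^{-\gamma}.
\end{equation}
If the costs are smooth and $\omega$ is a Brownian motion with bounded drift, then
\begin{equation}\label{ito}
v_0(s,X_s)+\int_t^s\ell_0(r,y_r)\dd r=v_0(t,x)+\int_t^s\nB v_0(r,X_r)\cdot\mathrm d\omega_r,\qquad t\le s\le T,
\end{equation}
where $v_0(T,X_T)=\phi(y_T)$.
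\end{lemma}

\begin{proof}
By \eqref{heat} and \eqref{rate} we may differentiate under the integral, and \eqref{v0} follows. For smooth costs, continuity follows from dominated convergence and the continuity of $B_t$. For general costs, apply \eqref{v0}, with an exponent $\theta'\in(\theta,1/(2H))$, to the difference between the costs and their mollifications. This gives uniform approximation on $[0,T']\times\X$ for each $T'<T$.

For smooth $f$ and fixed $r$, apply It\^o's formula to
\[
s\mapsto (G_{\sigma(r-s)}f)\Big(x(r)+\int_t^sK(r-q)\dd\omega_q\Big),\qquad t\le s\le r .
\]
The time derivative cancels the second order term. Taking $f=\phi$ with $r=T$, then $f=\ell_0(r,\cdot)$ integrated in $r$, gives \eqref{ito} by the stochastic Fubini theorem.
\end{proof}

Let $J_j$ be the functional \eqref{cost} with $\phi$ and $\ell_0$ replaced by $G_{1/j}\phi$ and $G_{1/j}\ell_0$. By \eqref{ito}, and by \eqref{v0} with exponent $\theta'$, the following limit exists uniformly over admissible systems:
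\begin{equation}\label{J}
J(t,x;u):=\lim_{j\to\infty}J_j(t,x;u)=v_0(t,x)+\E\int_t^T\big(\ell_1(s,y_s,u_s)+b(s,y_s,u_s)\cdot\nB v_0(s,X_s)\big)\dd s .
\end{equation}
This is the meaning of \eqref{cost}. It is the usual expectation when $\phi$ and $\ell_0$ are bounded Borel functions, because $y_s$ has a density. The \emph{value function} $V(t,x)$ is the infimum of $J$ over admissible systems.

\section{Approximate smoothing in control directions}\label{sec:smooth}

We use the following fact \cite[Chapter 5, Theorem 5.4]{GLS}. Since $K$ is completely monotone, locally integrable and not zero, there are a number $d\ge0$ and a locally integrable completely monotone function $L$ such that
\begin{equation}\label{res}
dK(t)+\int_0^tK(s)L(t-s)\dd s=1,\qquad t>0 .
\end{equation}
Put $\nu=-L'$, which is completely monotone. For $a>0$ define a measure on $[0,\infty)$ by
\[
\rho_a(\mathrm dz)=dK(a)\,\delta_0(\mathrm dz)+p(a,z)\dd z,\qquad p(a,z)=\int_0^aK(s)\nu(a-s+z)\dd s .
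\]
This is the overshoot law at level $a$ of the subordinator with potential density $K$; see \cite[Chapter III]{Ber}. We will not need this interpretation.

\begin{lemma}[Shifts of the kernel]\label{lem:rho}
Let $a,r,\tau,\varepsilon>0$.
\begin{enumerate}[label=(\roman*)]
\item $\rho_a$ has mass at most one, and $K(a+r)=\int_{[0,r)}K(r-z)\rho_a(\mathrm dz)$.
\item $|\partial_a\rho_a|\le 6a^{-1}\rho_{a/2}$ as measures.
\item $\int_{[0,\tau)}(\tau-z)^{-\gamma}\rho_a(\mathrm dz)\le\tau^{-\gamma}/(1-\gamma)$ and $\rho_a([0,\varepsilon))\le K(a)/K(\varepsilon)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Use \eqref{res} at $a$ and then at $a+r$:
\[
\rho_a([0,r])=1-\int_0^aK(s)L(a+r-s)\dd s=dK(a+r)+\int_0^rL(r-s)K(a+s)\dd s .
\]
The first equality bounds the mass. Convolving the two ends with $K$ in the variable $r$ gives $1*(K*\rho_a)=1*K(a+\cdot)$. The functions $K*\rho_a$ and $K(a+\cdot)$ are continuous on $(0,\infty)$, so they coincide.

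(ii) Write $p(a,z)=a\int_0^1K(as)\,\nu(a(1-s)+z)\dd s$ and differentiate in $a$. Apply monotonicity and \eqref{cm} to $K$ and to $\nu(\cdot+z)$. Each of the three resulting terms is bounded in absolute value by
\[
\int_0^1K(as/2)\,\nu\big(a(1-s)/2+z\big)\dd s=2a^{-1}p(a/2,z).
\]
For the atom, use \eqref{cm} directly.

(iii) The density $p(a,\cdot)$ is non-increasing and $z\mapsto(\tau-z)^{-\gamma}$ is increasing. By Chebyshev's integral inequality, the density contributes at most its mass times the mean $\tau^{-\gamma}/(1-\gamma)$ of the weight. The atom contributes its mass times $\tau^{-\gamma}$. Finally, (i) gives $K(a)\ge K(a+\varepsilon)\ge K(\varepsilon)\rho_a([0,\varepsilon))$.
\end{proof}

\begin{definition}[Impulse seminorm]
Let $s<T$. An $\R^n$-valued measure $m$ on $[s,T)$ \emph{represents} $h\in\X$ at time $s$ if $\int(T-r)^{-\gamma}|m|(\mathrm dr)<\infty$ and $h=\int B_r\,m(\mathrm dr)$ on $(s,T]$. We set
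\[
\|h\|_s=\inf\Big\{\int(T-r)^{-\gamma}|m|(\mathrm dr):m\text{ represents }h\text{ at time }s\Big\}\in[0,\infty].
\]
\end{definition}

\begin{lemma}[Past perturbations]\label{lem:past}
Let $s<T$ and $\tau=T-s$.
\begin{enumerate}[label=(\roman*)]
\item If $q\le s$, then $\|B_qk\|_s\le C\tau^{-\gamma}|k|$.
\item If $t<s$ and $0<\delta\le1/2$, let $\bar B$ be the mean of $B_q$ over $q\in[t,t+\delta(s-t)]$. Then $\|B_tk-\bar Bk\|_s\le C\tau^{-\gamma}\delta|k|$.
\item Let $A$ be H\"older of order greater than $\eta$ on $[t,s]$. Then $\int_t^sB_q\dd A_q$ is represented at time $s$ by a measure $m$ with
\begin{equation}\label{dom}
|m|(s+\mathrm dz)\le|A_s-A_t|\,\rho_{s-t}(\mathrm dz)+6\int_0^{s-t}|A_s-A_{s-a}|\,\rho_{a/2}(\mathrm dz)\frac{\mathrm da}a .
\end{equation}
In particular,
\begin{equation}\label{dom2}
\int(T-r)^{-\gamma}|m|(\mathrm dr)\le C\tau^{-\gamma}\Big(|A_s-A_t|+\int_0^{s-t}|A_s-A_{s-a}|\frac{\mathrm da}a\Big).
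\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof measures are translated by $s$ and restricted to $[s,T)$. By Lemma \ref{lem:rho}(i), $k\rho_{s-q}$ represents $B_qk$ for $q<s$. So (i) follows from Lemma \ref{lem:rho}(iii), the case $q=s$ being trivial. The curve in (ii) is represented by the mean over $q$ of $k\int_{s-q}^{s-t}\partial_a\rho_a\dd a$. By \eqref{ibp}, the curve in (iii) is represented by
\[
(A_s-A_t)\rho_{s-t}-\int_0^{s-t}(A_s-A_{s-a})\,\partial_a\rho_a\dd a .
\]
The stated bounds follow from Lemma \ref{lem:rho}(ii) and (iii).
\end{proof}

\begin{lemma}[Superposition]\label{lem:sup}
Let $f:\X\to\R$ be continuous and depend only on the restriction of $x$ to $(s,T]$. Let $\chi(r)=c_1\mathbf 1_{r<t_1}+c_2(T-r)^{-\gamma}$, with $c_1,c_2\ge0$ and $t_1\in[s,T]$. Suppose that $|\Delta_{B_rk}f|\le\chi(r)|k|$ for all $r\in[s,T)$ and $k\in\R^n$. Then $|\Delta_hf|\le\int\chi\dd|m|$ whenever $m$ represents $h$ at time $s$.
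\end{lemma}

\begin{proof}
For finitely supported $m$ this is the triangle inequality. In general, take a partition of $[s,T]$ containing $t_1$, and move the mass of each half-open interval to its left endpoint. This does not increase $\int\chi\dd|m|$. As the mesh tends to zero, the associated curves converge in $\X$ by dominated convergence.
\end{proof}

The next result takes the place of $\Gamma$-smoothing.

\begin{proposition}[Approximate smoothing]\label{prop:smooth}
Let $t<s<T$ and $\varepsilon=s-t$. Let $f:\X\to\R$ be bounded and Borel, with $|\Delta_hf|\le\Lambda\|h\|_s$ whenever $\|h\|_s<\infty$. Let $g:\X\to\R$ be such that for each $x$ there is a drift $\beta$ with
\[
|g(x)-\E^\beta f(X_s^{t,x})|\le R\varepsilon .
\]
Put $\Lambda'=\Lambda(T-s)^{-\gamma}$. Then $|g-P_{t,s}f|\le C(R+\Lambda')\varepsilon$, and for $|k|^2\le\varepsilon$,
\begin{equation}\label{second}
|\Delta^2_{B_tk}g|\le C(R+\Lambda')\varepsilon+C\Lambda'|k|\big(|k|^2/\varepsilon\big)^{1/3}.
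\end{equation}
\end{proposition}

\begin{proof}
We have $X_s=x+\int_t^sB_r\dd W_r^\beta+\int_t^sB_r\beta_r\dd r$. By \eqref{dom2}, the last term has seminorm at most $C(T-s)^{-\gamma}\varepsilon$. This proves the first claim, and it remains to estimate $\Delta^2_{B_tk}P_{t,s}f$.

Put $f_1=\Delta_{B_tk}f$. Then $|f_1|\le C\Lambda'|k|$ by Lemma \ref{lem:past}(i), and $|\Delta_hf_1|\le2\Lambda\|h\|_s$. With $\bar B$ as in Lemma \ref{lem:past}(ii),
\[
|P_{t,s}f_1(x+B_tk)-P_{t,s}f_1(x+\bar Bk)|\le C\Lambda'\delta|k| .
\]
Adding $\bar Bk$ to $X_s$ amounts to shifting $\omega$ by a Cameron--Martin path of norm $|k|(\delta\varepsilon)^{-1/2}$. Pinsker's inequality therefore gives
\[
|P_{t,s}f_1(x+\bar Bk)-P_{t,s}f_1(x)|\le C\Lambda'|k|^2(\delta\varepsilon)^{-1/2}.
\]
Add the two estimates and choose $\delta=\frac12(|k|^2/\varepsilon)^{1/3}$.
\end{proof}

\begin{remark}\label{rem:exact}
An exact shift does not exist for $K(t)=t^{H-1/2}$ with $H<1/2$. Suppose that $K(r)=\int_0^\varepsilon K(r-q)\psi(q)\dd q$ for all $r>\varepsilon$, with $\psi\in L^2$. Uniqueness of Laplace transforms gives $\int_0^\varepsilon\exp(zq)\psi(q)\dd q=1$ for $z>0$, and then for all real $z$ by analyticity. Letting $z\to-\infty$ gives a contradiction.
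\end{remark}

\section{The HJB equation}\label{sec:hjb}

The Hamiltonian is
\[
\Ha(s,y,p)=\min_{u\in U}\{b(s,y,u)\cdot p+\ell_1(s,y,u)\}.
\]
By the selection theorem of \cite{BP}, the minimum is attained at a Borel function $\hat u(s,y,p)$. So $\Ha$ is Borel. It is $\|b\|_\infty$-Lipschitz in $p$, and $|\Ha(s,y,0)|\le\|\ell_1\|_\infty$. Formally, the HJB equation reads
\[
-\partial_tv=\tfrac12\operatorname{Tr}(B_t^*D^2v\,B_t)+\ell_0(t,x(t))+\Ha(t,x(t),\nB v),\qquad v(T,x)=\phi(x(T)).
\]

\begin{definition}[Mild solution]
A \emph{mild solution} is a continuous function $v:[0,T)\times\X\to\R$ with the following properties. The gradient $\nB v$ exists and is continuous, $(T-t)^{\gamma'}\nB v$ is bounded for some $\gamma'<1$, and for all $(t,x)$,
\begin{equation}\label{mild}
v(t,x)=v_0(t,x)+\E\int_t^T\Ha\big(s,y_s^{t,x},\nB v(s,X_s^{t,x})\big)\dd s .
\end{equation}
\end{definition}

\begin{theorem}[Existence, uniqueness and regularity]\label{thm:hjb}
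Under Hypothesis \ref{hyp} there is a unique mild solution $v$. For $t<T$, $\tau=T-t$, $h\in\X$ and $k\in\R^n$, the following bounds hold on $\X$:
\begin{gather}
|v(t,\cdot)-v_0(t,\cdot)|\le C\tau^{1-\gamma},\qquad|\nB v(t,\cdot)|\le C\tau^{-\gamma},\label{est1}\\
|\Delta_hv(t,\cdot)|\le C\|h\|_t,\qquad|\Delta^2_{B_tk}v(t,\cdot)|\le C(\tau^{-\gamma}|k|)^{1+\kappa}.\label{est2}
\end{gather}
\end{theorem}

We first identify martingale integrands for functions that are differentiable only in the control directions.

\begin{lemma}[Identification of the integrand]\label{lem:id}
Let $T'<T$. Suppose that $f$ and $\nB f$ are bounded and continuous on $[0,T']\times\X$, and that
\[
|f(r,\cdot)-P_{r,r'}f(r',\cdot)|\le C_f(r'-r),\qquad r<r'\le T'.
\]
Suppose that, for some $(t,x)$, $\mathrm df(s,X_s^{t,x})=g_s\dd s+\zeta_s\cdot\mathrm d\omega_s$ on $[t,T']$, with $g,\zeta\in L^2(\mathrm ds\otimes\PP)$. Then $\zeta_s=\nB f(s,X_s^{t,x})$ almost everywhere.
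\end{lemma}

\begin{proof}
Fix $s<s+\varepsilon\le T'$, $z\in\X$ and a unit vector $e$. Put $\psi=\varepsilon^{-1/2}e$ and $r_i=s+i\varepsilon/N$. Add to $X^{s,z}$ a jump $(\varepsilon/N)B_{r_i}\psi$ at each time $r_i$, $1\le i\le N$. Between consecutive jumps the expectation of $f$ changes by at most $C_f\varepsilon/N$. At a jump, $f$ changes by $(\varepsilon/N)\psi$ times the mean of $\nB f(r_i,\cdot)$ along the jump. As $N\to\infty$ the perturbed path converges uniformly to $\hat X_r=X_r^{s,z}+\int_s^rB_q\psi\dd q$. By bounded convergence,
\[
\Phi_\varepsilon(s,z):=\frac{\E f(s+\varepsilon,\hat X_{s+\varepsilon})-f(s,z)}{\sqrt\varepsilon}
=\frac1\varepsilon\E\int_s^{s+\varepsilon}e\cdot\nB f(r,\hat X_r)\dd r+O(\sqrt\varepsilon).
\]
Hence $\Phi_\varepsilon(s,z)\to e\cdot\nB f(s,z)$ as $\varepsilon\to0$.

Let $\mathcal E=\exp(\psi\cdot(\omega_{s+\varepsilon}-\omega_s)-\frac12)$. The Markov property and Girsanov's theorem give
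\[
\Phi_\varepsilon(s,X_s^{t,x})=\E\Big[\mathcal E\Big(\frac1{\sqrt\varepsilon}\int_s^{s+\varepsilon}g_r\dd r+\frac1\varepsilon\int_s^{s+\varepsilon}e\cdot\zeta_r\dd r\Big)\Big|\F_s\Big].
\]
The expression in parentheses tends to $e\cdot\zeta_s$ in $L^2(\mathrm ds\otimes\PP)$. Since $\E[\mathcal E|\F_s]=1$ and $\E\mathcal E^2=\exp(1)$, the right side tends to $e\cdot\zeta_s$ in $L^1(\mathrm ds\otimes\PP)$. The two limits must agree.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hjb}]
\emph{Step 1: the candidate.} For each $(t,x)$, Lemma \ref{lem:bsde}(i) and \eqref{v0} give a unique solution of
\begin{equation}\label{bsde}
\tilde Y_s=\int_s^T\Ha(r,y_r,Z_r)\dd r-\int_s^T\tilde Z_r\cdot\mathrm d\omega_r,\qquad Z_r:=\nB v_0(r,X_r)+\tilde Z_r .
\end{equation}
Set $\tilde v(t,x)=\tilde Y_t$ and $v=v_0+\tilde v$. The function $v(t,\cdot)$ depends only on the restriction of $x$ to $(t,T]$. There is a drift $\beta$ with $\Ha(r,y_r,Z_r)=\Ha(r,y_r,0)+\beta_r\cdot Z_r$. Taking conditional expectations under $\PP^\beta$ and using \eqref{v0}, we get $|\tilde Y_s|\le C(T-s)^{1-\gamma}$. This is the first bound in \eqref{est1}.

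\emph{Step 2: regularized data.} In Steps 2--4 we replace $\phi$, $\ell_0$ and $\Ha$ by their images under $G_{1/j}$ in the variable $y$, and omit the index $j$. The bounds on the costs and on $\Ha$ are preserved, so Step 1 still applies. Constants $C$ do not depend on $j$, while constants $C_j$ may. The costs are now smooth, and $|\nabla_y\Ha|\le C_j(1+|p|)$.

By \eqref{ito}, the bounded process $Y_s=v_0(s,X_s)+\tilde Y_s$ solves
\begin{equation}\label{bsde2}
Y_s=\phi(y_T)+\int_s^T\big(\ell_0(r,y_r)+\Ha(r,y_r,Z_r)\big)\dd r-\int_s^TZ_r\cdot\mathrm d\omega_r .
\end{equation}
For every drift $\beta'$, Lemma \ref{lem:bsde}(ii) gives $\E^{\beta'}\int_t^T|Z_r|^2\dd r\le C_j$. Apply the same lemma to the difference of two solutions, with $g^0_r=C_j(1+|Z_r|)|x(r)-x'(r)|$. We obtain
\begin{equation}\label{crude}
|v(t,x)-v(t,x')|^2+\E^{\beta'}\int_t^T|Z_r^{t,x}-Z_r^{t,x'}|^2\dd r\le C_j\|x-x'\|_\X^2 .
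\end{equation}
Approximating $X_s$ by simple random variables, and using uniqueness, independence of increments and stability, we get $Y_s=v(s,X_s)$. With the drift of Step 1, it follows that
\begin{equation}\label{dpp}
v(t,x)=\E^\beta\Big[v(s,X_s)+\int_t^s\big(\ell_0(r,y_r)+\Ha(r,y_r,0)\big)\dd r\Big].
\end{equation}
By \eqref{crude} and \eqref{dpp}, $v$ is jointly continuous. Since $\gamma\ge1/2$, \eqref{crude} also shows that
\[
M:=\sup_{t<T,\ x\in\X,\ k\ne0}(T-t)^\gamma\,\frac{|\Delta_{B_tk}v(t,x)|}{|k|}<\infty .
\]
We shall bound $M$ independently of $j$.

\emph{Step 3: $M$ controls all impulses.} Let $t\le r<T$. Replacing $x$ by $x+B_rk$ does not change $y$ on $[t,r]$. The two equations \eqref{bsde2} therefore have the same generator on that interval. Linearizing their difference gives a drift $\beta'$ such that
\[
\Delta_{B_rk}v(t,x)=\E^{\beta'}\big[\Delta_{B_rk}v(r,X_r)\big].
\]
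The right side is at most $M(T-r)^{-\gamma}|k|$ in absolute value. Lemma \ref{lem:sup} yields
\begin{equation}\label{lipM}
|\Delta_hv(t,\cdot)|\le M\|h\|_t .
\end{equation}

\emph{Step 4: absorption.} Let $s=t+\varepsilon<T$ and
\[
q(x)=\int_t^s\big(G_{\sigma(r-t)}\ell_0(r,\cdot)\big)(x(r))\dd r .
\]
Apply \eqref{ito} with horizon $s$ and no terminal cost. By \eqref{rate} the integrand is then bounded by $C$, so $|\E^\beta\int_t^s\ell_0(r,y_r)\dd r-q(x)|\le C\varepsilon$. By \eqref{dpp} and \eqref{lipM}, Proposition \ref{prop:smooth} applies with
\[
f=v(s,\cdot),\qquad g=v(t,\cdot)-q,\qquad\Lambda=M,\qquad R=C .
\]
Since $v_0(t,\cdot)=q+P_{t,s}v_0(s,\cdot)$, its first conclusion is
\begin{equation}\label{rem}
|\tilde v(t,\cdot)-P_{t,s}\tilde v(s,\cdot)|\le C(1+M)(T-s)^{-\gamma}(s-t).
\end{equation}
Interpolating between the cases $i=1$ and $i=2$ of \eqref{heat}, and using $\gamma+\kappa/2<1$, we find
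\[
|\Delta^2_{B_tk}q|\le C\int_0^\varepsilon\sigma(r)^{-\theta}\Big(\frac{|k|K(r)}{\sigma(r)}\Big)^{1+\kappa}\dd r\le C|k|^{1+\kappa}\int_0^\varepsilon r^{-\gamma-\kappa/2}\dd r\le C|k|^{1+\kappa}.
\]
Let $\tau=T-t$ and $|k|=\vartheta\sqrt\tau$, with $0<\vartheta\le1/2$. Choose $\varepsilon=\tau\vartheta^{5/4}$. Then $|k|^2\le\varepsilon\le\tau/2$ and $(|k|^2/\varepsilon)^{1/3}=\vartheta^{1/4}$. Thus \eqref{second} gives
\begin{equation}\label{secM}
|\Delta^2_{B_tk}v(t,\cdot)|\le C(1+M)\tau^{1/2-\gamma}\vartheta^{1+\kappa}=C(1+M)\tau^{-\gamma-\kappa/2}|k|^{1+\kappa}.
\end{equation}
By Lemma \ref{lem:zyg}, the derivatives in the directions $B_te$ exist. They are limits of continuous difference quotients, uniformly on each $[0,T']\times\X$. Hence $\nB v$ exists and is continuous.

Step 1 and \eqref{v0} give $|\Delta_{B_tk}v(t,\cdot)|\le C\tau^{-\gamma}|k|+C\tau^{1-\gamma}$. Lemma \ref{lem:zyg}, at the scale $\vartheta\sqrt\tau$, now gives
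\[
M\le C+C\vartheta^{-1}+C(1+M)\vartheta^\kappa .
\]
A small fixed $\vartheta$ yields $M\le C$. This proves \eqref{est1} and \eqref{est2} for the regularized data. For the last of these bounds, use \eqref{secM} when $|k|\le\sqrt\tau/2$, the gradient bound when $|k|>\sqrt\tau/2$, and $\gamma\ge1/2$ in both cases. Finally, \eqref{rem} allows us to apply Lemma \ref{lem:id} to $\tilde v$. We obtain
\begin{equation}\label{ident}
\tilde Y_s=\tilde v(s,X_s),\qquad Z_s=\nB v(s,X_s).
\end{equation}

\emph{Step 5: removing the regularization.} We restore the index $j$. By \eqref{ident}, $|Z_r^j|\le C(T-r)^{-\gamma}$. Put
\[
e_j(r,y)=\sup_{|p|\le C(T-r)^{-\gamma}}|\Ha_j-\Ha|(r,y,p).
\]
Then $e_j\le C(T-r)^{-\gamma}$. Since both Hamiltonians are uniformly Lipschitz in $p$, we have $e_j(r,\cdot)\to0$ in $L^1_{\rm loc}$ for each $r$.

Fix $\delta>0$. If $r\ge t+\delta$ and $|x(r)|\le1/\delta$, the Gaussian density of $y_r$ is bounded by an integrable function that does not depend on $t,r,x$. The other values of $r$ form a set of measure at most $\delta+\delta^2\|x\|_\X^2$. Hence $\E\int_t^Te_j(r,y_r)\dd r\to0$, uniformly in $t$ and for $x$ in bounded sets. These integrals are bounded by $C$, so their second moments also tend to zero. Moreover,
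\[
\int_0^T\|\nB(v_{0,j}-v_0)(r,\cdot)\|_\infty\dd r\to0
\]
by \eqref{v0} with an exponent $\theta'\in(\theta,1/(2H))$.

Lemma \ref{lem:bsde}(ii), applied to the difference of the equations \eqref{bsde}, now shows that $\tilde v_j\to\tilde v$ uniformly on bounded sets, and that $(\tilde Y^j,\tilde Z^j)\to(\tilde Y,\tilde Z)$ in $L^2$. So $v$ is continuous and satisfies \eqref{est2}. By Lemma \ref{lem:zyg}, $\nB v$ exists and $\nB v_j\to\nB v$ uniformly on bounded subsets of $[0,T']\times\X$. Thus \eqref{est1} and \eqref{ident} hold for the original data. Taking expectations in \eqref{bsde} gives \eqref{mild}.

\emph{Step 6: uniqueness.} Let $v'$ be a mild solution and $f=v'-v_0$. By \eqref{mild} and the Markov property,
\[
f(s,X_s)=\E\Big[\int_s^T\Ha\big(r,y_r,\nB v'(r,X_r)\big)\dd r\Big|\F_s\Big].
\]
The integrand is bounded by $C(1+(T-r)^{-\gamma'})$. By martingale representation, Lemma \ref{lem:id} applies to $f$ for each $T'<T$. It shows that $(f(s,X_s),\nB f(s,X_s))$ is a square integrable solution of \eqref{bsde}. Therefore $f=\tilde v$.
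\end{proof}

\section{Verification theorem}\label{sec:ver}

For a Borel minimizer $\hat u$ of the Hamiltonian, put $F(s,y,p)=b(s,y,\hat u(s,y,p))$. The \emph{closed loop equation} is \eqref{lift} together with
\begin{equation}\label{cle}
\mathrm d\omega_s=F\big(s,y_s,\nB v(s,X_s)\big)\dd s+\mathrm dW_s,\qquad\omega_t=0 .
\end{equation}

\begin{theorem}[Verification]\label{thm:ver}
Assume Hypothesis \ref{hyp} and let $(t,x)\in[0,T)\times\X$.
\begin{enumerate}[label=(\roman*)]
\item For every admissible system, with $p_s=\nB v(s,X_s)$,
\[
J(t,x;u)=v(t,x)+\E\int_t^T\big(b(s,y_s,u_s)\cdot p_s+\ell_1(s,y_s,u_s)-\Ha(s,y_s,p_s)\big)\dd s .
\]
\item For every Borel minimizer $\hat u$, equation \eqref{cle} has a weak solution, unique in law, and $u_s^*=\hat u(s,y_s,\nB v(s,X_s))$ is optimal.
\item We have $v=V$. A system is optimal if and only if $u_s$ attains the minimum in $\Ha(s,y_s,p_s)$ almost everywhere.
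\end{enumerate}
\end{theorem}

\begin{proof}
In any admissible system, $\omega$ is a Brownian motion under an equivalent measure. Hence \eqref{bsde} and \eqref{ident} give, almost surely,
\[
\mathrm d\tilde v(s,X_s)=-\Ha(s,y_s,p_s)\dd s+\nB\tilde v(s,X_s)\cdot\big(b(s,y_s,u_s)\dd s+\mathrm dW_s\big).
\]
Take expectations on $[t,T']$ and let $T'\uparrow T$, using \eqref{v0} and \eqref{est1}. We get
\[
\tilde v(t,x)=\E\int_t^T\big(\Ha(s,y_s,p_s)-b(s,y_s,u_s)\cdot\nB\tilde v(s,X_s)\big)\dd s .
\]
Subtracting this from \eqref{J} proves (i). The drift of \eqref{cle} is a bounded non-anticipative functional of $\omega$, so Girsanov's theorem gives weak existence and uniqueness in law. The integrand in (i) is non-negative and vanishes for $u^*$. This proves (ii) and (iii).
\end{proof}

\section{Optimal feedback controls}\label{sec:feedback}

We now construct the optimal control on a prescribed probability space.

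\begin{hypothesis}[Minimizing drift]\label{hyp:F}
There is a Borel minimizer $\hat u$ such that $F(s,y,p)$ is Lipschitz in $p$, uniformly in $(s,y)$. If $H=1/2$, then $F$ is also $\alpha$-H\"older in $y$ for some $\alpha\in(0,1]$, uniformly in $(s,p)$.
\end{hypothesis}

When $b$ is a constant multiple of $u$ and $\ell_1=\ell_1(u)$, this follows from the Lipschitz selection assumption of \cite[Hypothesis 8.2]{BdF}.

\begin{theorem}[Strong optimal feedback]\label{thm:strong}
Assume Hypotheses \ref{hyp} and \ref{hyp:F}, and let $(t,x)\in[0,T)\times\X$. On every filtered probability space carrying a Brownian motion $W$, equation \eqref{cle} has exactly one solution. This solution and the optimal control $u^*$ are adapted to the augmented filtration of $W$. Every optimal system solves \eqref{cle}.
\end{theorem}

In this section constants may also depend on those of Hypothesis \ref{hyp:F}. By definition, $\Ha(s,y,p')\le\Ha(s,y,p)+F(s,y,p)\cdot(p'-p)$. Exchanging $p$ and $p'$, we deduce
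\begin{equation}\label{taylor}
|\Ha(s,y,p')-\Ha(s,y,p)-F(s,y,p)\cdot(p'-p)|\le C|p'-p|^2 .
\end{equation}
For the regularized data of Section \ref{sec:hjb} we replace $F$ by $G_{1/j}F$. This preserves \eqref{taylor}, the bound $|F|\le\|b\|_\infty$, and the Lipschitz and H\"older constants. Put $\kappa'=\kappa/(1+\kappa)$.

\begin{lemma}[Mixed differences]\label{lem:mixed}
For the regularized data, $s\le r<T$, $k\in\R^n$ and $h'\in\X$, we have, uniformly in $j$,
\[
|\Delta_{h'}\Delta_{B_rk}v(s,\cdot)|\le C(T-r)^{-\gamma}|k|\,\|h'\|_s^{\kappa'}.
\]
\end{lemma}

\begin{proof}
Put $\mu=(T-r)^{-\gamma}|k|$. Let $(Y^i,Z^i)$ solve \eqref{bsde2} from $(s,x+iB_rk)$, for $i=0,1,2$. The three equations have the same generator on $[s,r]$, and $|Y_r^i-Y_r^1|\le C\mu$. Let $\beta_q=F(q,y_q,Z_q^1)$. Lemma \ref{lem:bsde}(ii) gives $\E^\beta\int_s^r|Z^i-Z^1|^2\dd q\le C\mu^2$.

By \eqref{taylor}, the drift of $Y^2-2Y^1+Y^0$ under $\PP^\beta$ is bounded by $C(|Z^2-Z^1|^2+|Z^0-Z^1|^2)$. Using \eqref{est2} at time $r$, we obtain $|\Delta^2_{B_rk}v(s,\cdot)|\le C\mu^{1+\kappa}+C\mu^2$. The first bound in \eqref{est2} also gives $|\Delta^2_{B_rk}v(s,\cdot)|\le C\mu$. Therefore
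\[
|\Delta^2_{B_rk}v(s,\cdot)|\le C\mu^{1+\kappa}\qquad\text{for all }k .
\]
For a unit vector $e$, let $f(a)=\Delta_{h'}v(s,x+a(T-r)^\gamma B_re)$. Then $|f|\le C\|h'\|_s$ and $|\Delta_\delta^2f|\le C\delta^{1+\kappa}$ for all $\delta>0$. Lemma \ref{lem:zyg} gives $|f'|\le C\|h'\|_s/\delta+C\delta^\kappa$. Optimizing in $\delta$ proves the claim.
\end{proof}

For $t_1<T$, define the expected closed loop displacement up to time $t_1$ by
\[
w(s,x)=\E^\beta\int_s^{t_1}\beta_r\dd r,\qquad\beta_r=F\big(r,y_r^{s,x},\nB v(r,X_r^{s,x})\big),
\]
and put $w(s,\cdot)=0$ for $s\ge t_1$. What matters in the next estimate is the exponent larger than $1/2$.

\begin{proposition}[Expected drift on short intervals]\label{prop:w}
Let $T_1<T$. There are $c,\varepsilon_0,C>0$, depending also on $T_1$, with the following property. If $0\le t_0<t_1\le T_1$, $\varepsilon=t_1-t_0\le\varepsilon_0$, and $m$ represents $h$ at time $t_0$, then
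\[
|\Delta_hw(t_0,\cdot)|\le C\varepsilon^{1/2+c}\int(T-r)^{-\gamma}|m|(\mathrm dr)+C\,\mathbf 1_{H<1/2}\,\varepsilon^{1/2}\,|m|([t_0,t_1)).
\]
\end{proposition}

\begin{proof}
Take $\varepsilon_0=\min\{1,(T-T_1)/2\}$. We work with the regularized data until the last step, and apply scalar results to $w$ componentwise. Let $s\in[t_0,t_1]$. Then $|w(s,\cdot)|\le C\varepsilon$, and for $s\le s'<T$ the Markov property gives
\begin{equation}\label{wdpp}
w(s,x)=\E^\beta\Big[\int_s^{s'\wedge t_1}\beta_r\dd r+w(s',X_{s'})\Big].
\end{equation}

\emph{Step 1: comparison of two curves.} Let $s'\le t_1$, and let primes on $\beta,Y,Z$ refer to the initial curve $x+h$. By Pinsker's inequality, the total variation distance between $\PP^{\beta'}$ and $\PP^\beta$ on $\F_{s'}$ is at most $(\E^{\beta'}\int_s^{s'}|\beta'-\beta|^2\dd r)^{1/2}$. The bracket in \eqref{wdpp} is bounded by $C\varepsilon$. Therefore
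\begin{equation}\label{basic}
|\Delta_hw(s,x)|\le\|\Delta_hw(s',\cdot)\|_\infty+C\sqrt\varepsilon\Big(\E^{\beta'}\int_s^{s'}|\beta_r'-\beta_r|^2\dd r\Big)^{1/2}.
\end{equation}
Take $s'=t_1$ and use \eqref{crude}, \eqref{ident} and the Lipschitz continuity of the regularized $F$. We see that $w(s,\cdot)$ is $C_j$-Lipschitz on $\X$. In particular,
\[
N:=\sup_{s\in[t_0,t_1],\ x\in\X,\ k\ne0}\frac{|\Delta_{B_sk}w(s,x)|}{|k|}<\infty .
\]

\emph{Step 2: future impulses.} Let $h=B_rk$ with $s\le r<T$, and put $\mu=(T-r)^{-\gamma}|k|$ and $s'=r\wedge t_1$. The two states $y$ agree on $[s,s']$, so $|\beta'-\beta|\le C|Z'-Z|$ there. Apply Lemma \ref{lem:bsde}(ii) on $[s,s']$ to the process $Y'-Y-\Delta_hv(s',x)$. Subtracting this constant does not change its differential. By Lemma \ref{lem:mixed}, its terminal value satisfies
\[
|\Delta_hv(s',X_{s'})-\Delta_hv(s',x)|\le C\mu\,\|X_{s'}-x\|_{s'}^{\kappa'}.
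\]
By \eqref{dom2} with $A=\omega$, the seminorm on the right is bounded by a random variable of norm at most $C\sqrt\varepsilon$ in $L^2(\PP^{\beta'})$. Hence $\E^{\beta'}\int_s^{s'}|Z'-Z|^2\dd q\le C\mu^2\varepsilon^{\kappa'}$. Now \eqref{basic} gives
\[
|\Delta_{B_rk}w(s,\cdot)|\le\big(N\mathbf 1_{r<t_1}+C\varepsilon^{(1+\kappa')/2}(T-r)^{-\gamma}\big)|k| .
\]
By Lemma \ref{lem:sup}, whenever $m$ represents $h$ at time $s$,
\begin{equation}\label{wm}
|\Delta_hw(s,\cdot)|\le CN|m|([s,t_1))+C\varepsilon^{(1+\kappa')/2}\int(T-r)^{-\gamma}|m|(\mathrm dr).
\end{equation}

\emph{Step 3: the bound on $N$.} Let $|k|=\vartheta\sqrt\varepsilon$ with $0<\vartheta\le1$, and let $s'=s+\varepsilon\vartheta^{5/4}$. Then $s'\le(T_1+T)/2$. By \eqref{wdpp} and \eqref{wm}, Proposition \ref{prop:smooth} applies to $g=w(s,\cdot)$ and $f=w(s',\cdot)$, with $R=C$ and $\Lambda=C(N+\sqrt\varepsilon)$. This includes the case $s'>t_1$, where $f=0$. We get
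\[
|\Delta^2_{B_sk}w(s,\cdot)|\le C(N+\sqrt\varepsilon)\sqrt\varepsilon\,\vartheta^{5/4}.
\]
Lemma \ref{lem:zyg} then gives
\begin{equation}\label{N}
N\le\frac C{\vartheta\sqrt\varepsilon}\sup_{s\in[t_0,t_1],\ |k|\le\sqrt\varepsilon}\|\Delta_{B_sk}w(s,\cdot)\|_\infty+C(N+\sqrt\varepsilon)\vartheta^{1/4}.
\end{equation}
Since $|w|\le C\varepsilon$, a small fixed $\vartheta$ yields $N\le C\sqrt\varepsilon$. With \eqref{wm}, this is the claim for $H<1/2$.

Suppose that $H=1/2$, and take $h=B_sk$ with $|k|\le\sqrt\varepsilon$. Lemma \ref{lem:mixed}, with both times equal to $r\in[s,t_1]$, and Lemma \ref{lem:past}(i) give $|\Delta_h\nB v(r,\cdot)|\le C|k|^{\kappa'}$. Hence
\[
|\beta_r'-\beta_r|\le C(|k|K(r-s))^\alpha+C|k|^{\kappa'},\qquad
\int_s^{t_1}|\beta_r'-\beta_r|^2\dd r\le C\varepsilon\big(\sigma(\varepsilon)^{2\alpha}+\varepsilon^{\kappa'}\big).
\]
Since $\sigma(\varepsilon)\le C\varepsilon^{1/2-\eta}$, \eqref{basic} with $s'=t_1$ bounds the supremum in \eqref{N} by $C\varepsilon^{1+c_1}$ for some $c_1>0$. Choosing $\vartheta=\varepsilon^{c_1/2}$ gives $N\le C\varepsilon^{1/2+c_1/8}$. With \eqref{wm}, this is the claim for $H=1/2$.

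\emph{Step 4: the limit $j\to\infty$.} We know that $\nB v_j\to\nB v$ pointwise. Also $F_j(r,\cdot,p)\to F(r,\cdot,p)$ in $L^1_{\rm loc}$, these functions are uniformly Lipschitz in $p$, and $y_r$ has a density. So the bounded drifts $\beta^j$ converge to $\beta$ in measure. Their Girsanov densities then converge in $L^1$, and $w_j\to w$ pointwise. The constants above do not depend on $j$, so the estimate passes to the limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:strong}]
Let $\omega^1,\omega^2$ solve \eqref{cle} with the same $W$, and let $\beta^1,\beta^2$ be their drifts. Their difference $A_s=\int_t^s(\beta_r^1-\beta_r^2)\dd r$ has Lipschitz paths. Write $A_{s,s'}=A_{s'}-A_s$ and $\E_s=\E[\,\cdot\,|\F_s]$. Fix $T_1\in(t,T)$ and $\delta\le\varepsilon_0$ with $t+\delta\le T_1$, and put
\[
D=\sup_{t\le s<s'\le t+\delta}\frac{\|A_{s,s'}\|_{L^2}}{(s'-s)^{1/2}}<\infty .
\]

Let $t\le s<s'\le t+\delta$ and $\varepsilon=s'-s$, and define $w$ with $t_1=s'$. Each $\omega^i$ is a Brownian motion for the given filtration under its own Girsanov measure. Bayes' formula therefore gives $\E_s\int_s^{s'}\beta_r^i\dd r=w(s,X_s^i)$. Thus
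\[
\E_sA_{s,s'}=w(s,X_s^1)-w(s,X_s^2),\qquad X_s^1-X_s^2=\int_t^sB_q\dd A_q .
\]
If $s=t$ this vanishes. Otherwise, let $m$ be the measure of Lemma \ref{lem:past}(iii). By \eqref{dom2} and Minkowski's inequality, $\int(T-r)^{-\gamma}|m|(\mathrm dr)$ has $L^2$ norm at most $CD$. By \eqref{dom}, Lemma \ref{lem:rho}(iii) and $\eta<1/2$,
\[
\big\||m|([s,s'))\big\|_{L^2}\le\frac{CD}{K(\varepsilon)}\Big((s-t)^{1/2}K(s-t)+\int_0^{s-t}a^{-1/2}K(a/2)\dd a\Big)\le CD\varepsilon^{1/2-H}.
\]
Proposition \ref{prop:w} gives, after decreasing $c>0$ if $H<1/2$,
\begin{equation}\label{germ}
\|\E_sA_{s,s'}\|_{L^2}\le CD(s'-s)^{1/2+c}.
\end{equation}

Let $S_i$ be the sum of $\E_aA_{a,a'}$ over the $2^i$ dyadic subintervals $[a,a']$ of $[s,s']$. The terms $A_{a,a'}-\E_aA_{a,a'}$ are orthogonal and bounded by $C2^{-i}$. Hence $S_i\to A_{s,s'}$ in $L^2$. With $\bar a$ the midpoint of $[a,a']$,
\[
S_{i+1}-S_i=\sum_{[a,a']}(\E_{\bar a}-\E_a)A_{\bar a,a'}.
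\]
These terms are also orthogonal, and each has norm at most $\|\E_{\bar a}A_{\bar a,a'}\|_{L^2}$. By \eqref{germ}, $\|S_{i+1}-S_i\|_{L^2}\le CD2^{-ic}(s'-s)^{1/2+c}$. Summing over $i$ gives
\[
\|A_{s,s'}\|_{L^2}\le CD(s'-s)^{1/2+c},\qquad\text{hence}\qquad D\le CD\delta^c .
\]
So $D=0$ for small $\delta$. The constants do not depend on the initial time or curve. Repeating the argument on successive intervals gives $A=0$ on $[t,T_1]$, and letting $T_1\uparrow T$ proves pathwise uniqueness.

Weak existence was proved in Theorem \ref{thm:ver}. By the Yamada--Watanabe theorem for non-anticipative coefficients \cite[Theorem IV.1.1]{IW}, weak existence and pathwise uniqueness give a strong solution. Finally, if $u$ attains the minimum in $\Ha(s,y,p)$, then $b(s,y,u)$ is a supergradient of $\Ha(s,y,\cdot)$ at $p$. By \eqref{taylor} it equals $F(s,y,p)$. Theorem \ref{thm:ver}(iii) now shows that every optimal system solves \eqref{cle}.
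\end{proof}

\section{Sharpness and examples}\label{sec:sharp}

\subsection{The critical exponent}

Let $V_j$ be the infimum of $J_j$ over admissible systems. Under Hypothesis \ref{hyp}, the uniform convergence in \eqref{J} gives $V_j\to V$. At the critical exponent the mollified values need not stay bounded.

\begin{theorem}[Failure at $\theta=1/(2H)$]\label{thm:sharp}
Let $K(t)=\sqrt{2H}\,t^{H-1/2}$ with $0<H\le1/2$. Let $n=1$, $U=[-1,1]$, $b=u$, $\ell_1=0$ and $\theta=1/(2H)$. In each of the following cases there is $f\in\CC^{-\theta}$ for which $\liminf_jV_j(0,0)=-\infty$:
\[
\text{\rm(a)}\quad\phi=f,\ \ell_0=0;\qquad\qquad\text{\rm(b)}\quad\phi=0,\ \ell_0(s,\cdot)=f .
\]
\end{theorem}

\begin{proof}
Here $\sigma(t)=t^H$. Fix a large integer $i_0$, put $\lambda_i=2^{iH}$, and for signs $\epsilon_i=\pm1$ define
\[
f_\epsilon(y)=\sum_{i=i_0+1}^{i_0+N}\epsilon_i\lambda_i^\theta\cos(\lambda_iy).
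\]
The sum $\sum_i(a\lambda_i)^\theta\exp(-a^2\lambda_i^2/2)$ is bounded in $a>0$. So $\|f_\epsilon\|_{-\theta}\le C$, uniformly in $N$ and $\epsilon$. Since $\sigma(t)^{-\theta}=t^{-1/2}$ is integrable, also $|v_0(0,0)|\le C$.

Start from $(0,0)$ and write $S_s=\nB v_0(s,X_s)=\sum_i\epsilon_i\zeta_i(s)$, where $\zeta_i$ is the contribution of the $i$th frequency. Take $\beta=-\operatorname{sign}S$ and the admissible system $(\PP^\beta,W^\beta,u=\beta)$. By \eqref{ito}, its cost is $v_0(0,0)-\int_0^T\E^\beta|S_s|\dd s$. Since $\E[\mathrm d\PP/\mathrm d\PP^\beta]\le\exp(T)$, the Cauchy--Schwarz inequality gives $\E^\beta|S_s|\ge c\,(\E|S_s|^{1/2})^2$. By the inequalities of Jensen and Khintchine, the mean of $\int_0^T\E^\beta|S_s|\dd s$ over all choices of signs is at least $cI_N$, where
\[
I_N=\int_0^T\Big(\E\Big[\Big(\sum_i\zeta_i(s)^2\Big)^{1/4}\Big]\Big)^2\dd s .
\]
We show that $I_N\to\infty$.

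In case (a), with $\tau=T-s$,
\[
\zeta_i(s)=-K(\tau)\lambda_i^{\theta+1}\exp(-\lambda_i^2\tau^{2H}/2)\sin(\lambda_iX_s(T)).
\]
For $2^{-i-1}\le\tau\le2^{-i}$, the coefficient of the sine has size at least $c2^i$. The variable $X_s(T)$ is centered Gaussian with variance $T^{2H}-\tau^{2H}$, so $\E\sin^2(\lambda_iX_s(T))\ge1/4$ for $i>i_0$. Each of these $N$ intervals contributes at least $c$ to $I_N$.

In case (b),
\[
\zeta_i(s)=-\lambda_i^{\theta+1}\int_0^{T-s}K(r)\exp(-\lambda_i^2r^{2H}/2)\sin(\lambda_i\xi_r)\dd r,\qquad\xi_r=\int_0^sK(s+r-q)\dd\omega_q .
\]
The substitution $r=2^{-i}r'$ shows that $|\zeta_i|\le C$. The centered Gaussian variables $\xi_r$ are positively correlated, so
\[
2\,\E[\sin(\lambda_i\xi_r)\sin(\lambda_i\xi_{r'})]=\exp\big(-\tfrac12\lambda_i^2\operatorname{Var}(\xi_r-\xi_{r'})\big)-\exp\big(-\tfrac12\lambda_i^2\operatorname{Var}(\xi_r+\xi_{r'})\big)\ge0 .
\]
Let $s\in[T/3,2T/3]$ and $r\le r'\le2^{-i}$. Then $\operatorname{Var}(\xi_r+\xi_{r'})\ge c$, while
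\[
\operatorname{Var}(\xi_r-\xi_{r'})\le\int_0^s\big(K(q+r)^2-K(q+r')^2\big)\dd q\le\sigma(r')^2\le\lambda_i^{-2}.
\]
Keeping only $r,r'\le2^{-i}$ in the double integral for $\E\zeta_i(s)^2$, we get $\E\zeta_i(s)^2\ge c$ for $i>i_0$. Since $\sum_i\zeta_i^2\le CN$,
\[
\E\Big[\Big(\sum_i\zeta_i(s)^2\Big)^{1/4}\Big]\ge(CN)^{-3/4}\sum_i\E\zeta_i(s)^2\ge cN^{1/4}.
\]
Thus $I_N\ge c\sqrt N$.

For each $j$ and each admissible system, $f\mapsto J_j(0,0;u)$ is a bounded linear functional on $\CC^{-\theta}$. Since $G_{1/j}f_\epsilon\to f_\epsilon$ uniformly, the estimates above show that the norms of these functionals are unbounded. By the uniform boundedness principle, their values are unbounded at some $f$. Replacing $f$ by $-f$ if necessary, these values are unbounded below. Each $V_j(0,0)$ is finite, so the claim follows.
\end{proof}

\begin{remark}\label{rem:nolip}
For the same kernel, take $\phi=0$, $\ell_0(s,y)=\lambda^\theta\cos(\lambda y)$ with $\theta\ge0$, and a constant curve $x\equiv a$. These costs are bounded in $\CC^{-\theta}$. Scaling gives $\nB v_0(t,x)=-c_\lambda\lambda^{\theta-1/(2H)}\sin(\lambda a)$, where $c_\lambda$ has a positive limit as $\lambda\to\infty$. So for $\theta>1/(2H)-1$ the norm of the cost does not control the Lipschitz constant of the gradient, even when $b=\ell_1=0$.
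\end{remark}

\subsection{Kernels and costs}

\begin{example}[Kernels]
The Riemann--Liouville and gamma kernels, which are multiples of $t^{H-1/2}\exp(-\lambda t)$ with $\lambda\ge0$ and $0<H\le1/2$, satisfy Hypothesis \ref{hyp}(i) with $\eta=1/2-H$. Every non-zero kernel that is admissible in the sense of \cite{BdF} satisfies it with $H=1/2$. Indeed, $K\ge K(T)>0$ on $(0,T]$. Admissibility means that the Bernstein measure of $K$ integrates $(1+z)^{-\eta}$ for some $\eta\in[0,1/2)$, and this gives $K(t)\le Ct^{-\eta}$. For all these kernels, every $\theta<1$ is allowed.
\end{example}

\begin{example}[Linear mean reversion]
As in \cite[Section 9.2]{BdF}, an additional drift $cy$ with $c<0$ can be absorbed into the kernel and the initial curve. The new kernel solves $K_c=K+cK*K_c$, and it is shown there to be completely monotone. We have $K-|c|K*K\le K_c\le K$ and $K*K(t)\le Ct^{1-2\eta}$. Hence $K_c\ge K/2$ near zero. Since $K_c$ is strictly positive, it satisfies Hypothesis \ref{hyp}(i) with the same $H$.
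\end{example}

\begin{example}[Local time and terminal density]
A finite signed measure on $\R^n$ belongs to $\CC^{-n}$, so it is an allowed cost when $2nH<1$. Take $n=1$, $H<1/2$, $U=[-1,1]$ and $\ell_1=u^2/2$. Let $b(s,y,u)=b_0(s,y)+u$, where $b_0$ is bounded and Borel. The minimizer is the projection of $-p$ onto $[-1,1]$, so Hypothesis \ref{hyp:F} holds. For $\ell_0=\delta_0$ and $\phi=-\delta_0$, Theorem \ref{thm:strong} gives the optimal control
\[
u_s^*=\max\big\{-1,\min\{1,-\nB v(s,X_s)\}\big\},
\]
which is unique and adapted to the driving Brownian motion.
\end{example}

\appendix
\section{Two classical lemmas}

\begin{lemma}[Second differences]\label{lem:zyg}
Let $f:\R\to\R$ be continuous and $0<\varkappa\le1$. Suppose that $|\Delta_\delta^2f|\le A\delta^{1+\varkappa}$ for $0<\delta\le\delta_0$. Then $f\in C^1$, and $|f'-\Delta_\delta f/\delta|\le C_\varkappa A\delta^\varkappa$ for $0<\delta\le\delta_0$.
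\end{lemma}

\begin{proof}
The quotients $q_\delta=\Delta_\delta f/\delta$ satisfy $|q_\delta-q_{\delta/2}|=|\Delta^2_{\delta/2}f|/\delta\le A\delta^\varkappa$. So $q_{2^{-i}\delta}$ converges uniformly to a continuous function within $C_\varkappa A\delta^\varkappa$ of $q_\delta$. This limit is the distributional derivative of $f$.
\end{proof}

For the next statement see, for example, \cite[Theorem 4.2 and Proposition 3.2]{BDHPS}. Part (ii) follows from It\^o's formula for $\exp(\lambda r)|\bar Y_r|^2$ with $\lambda$ large, and the Burkholder--Davis--Gundy inequality. It holds in any filtration.

\begin{lemma}[Backward equations]\label{lem:bsde}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item In the Brownian filtration, let $g(r,z)$ be progressive and uniformly Lipschitz in $z$, with $\int_t^T|g(r,0)|\dd r\in L^2$. Then
\[
\bar Y_s=\int_s^Tg(r,\bar Z_r)\dd r-\int_s^T\bar Z_r\cdot\mathrm d\omega_r
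\]
has a unique solution with $\E[\sup|\bar Y|^2+\int|\bar Z|^2\dd r]<\infty$.
\item Let $W$ be a Brownian motion and $\bar Y$ a bounded process with $\mathrm d\bar Y=-g\dd r+\bar Z\cdot\mathrm dW$ on $[s,s']\subset[0,T]$. If $|g|\le C_0|\bar Z|+g^0$ with $g^0\ge0$, then
\[
\E\Big[\sup_{[s,s']}|\bar Y|^2+\int_s^{s'}|\bar Z_r|^2\dd r\Big]\le C(C_0,T)\,\E\Big[|\bar Y_{s'}|^2+\Big(\int_s^{s'}g_r^0\dd r\Big)^2\Big].
\]
\end{enumerate}
\end{lemma}

For an equation driven by $\omega$, part (ii) applies under every $\PP^\beta$, with $C_0$ replaced by $C_0+\|b\|_\infty$.

\end{document}
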